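\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of the minimax rates for decompounding\\ with a general count distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belomestny, Morozova and Panov obtained upper and lower risk bounds for estimating the density of $\xi$ from copies of a random sum $X=\xi_1+\dots+\xi_N$, where the law of $N$ is known. We give short, self-contained proofs of both. The upper bound follows from one pathwise inequality and two moment computations. For the lower bound we use a density and a perturbation whose Fourier transforms live on disjoint sets. Compounding acts additively on such a pair, so the likelihood ratio is explicit for every law of $N$. The argument needs no moments of $N$, and in the supersmooth case it also gives the exact power of the logarithm.
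\end{abstract}

\noindent\textit{Keywords:} random sums, decompounding, characteristic functions, minimax rates.

\section{Introduction}

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ real random variables with an unknown density $p_\xi$. Let $N\in\{1,2,\dots\}$ be independent of them, with known probabilities $\mathtt p_k=\P(N=k)$. We observe independent copies $X_1,\dots,X_n$ of
\[
X=\xi_1+\dots+\xi_N
\]
and wish to estimate $p_\xi$. The characteristic functions of $X$ and $\xi$ are linked by
\begin{equation}\label{eq:model}
\phi_X(u)=\PN(\phi_\xi(u)),\qquad \PN(z)=\sum_{k\ge1}\mathtt p_kz^k .
\end{equation}

Most work on this problem concerns Poisson counts. Buchmann and Gr\"ubel (2003) estimated the distribution function of $\xi$, and Van Es et al.\ (2007) estimated its density by Fourier inversion. Recent work on rates in Poisson models includes Kennerland (2026) and Nguyen (2026). General counts were considered by B{\o}gsted and Pitts (2010).

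Rates for general $N$ are due to Belomestny, Morozova and Panov (2024), cited below as BMP. Their main result has three parts: a nonasymptotic risk bound (their Theorem~2.1), the resulting rates on two smoothness classes (Theorem~2.3), and minimax lower bounds (Theorem~2.4). We know of no other proof of it. For the upper bound, BMP estimate a conditional bias and three conditional variance and covariance terms. For the lower bounds, they perturb L\'evy measures by kernels defined through infinite products. They then need the tail behaviour of an infinitely divisible density, and they control a $\chi^2$-distance by differentiating compound characteristic functions.

\medskip
\textit{Contribution.} We prove all three parts by means of two observations. First, on the event used by BMP, the error is dominated by a random variable that is defined on the whole sample space. Its unconditional second moment is easy to bound, so no conditional bias or covariance has to be computed. Second, if $\phi_f\phi_g\equiv0$, then
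\begin{equation}\label{eq:additive}
\PN(\phi_f+\phi_g)=\PN(\phi_f)+\PN(\phi_g).
\end{equation}
Thus the law of $X$ under $f+g$ is an explicit reweighting of its law under $f$, and Jensen's inequality bounds the $\chi^2$-distance uniformly in $N$. One construction covers both smoothness classes. Beyond basic Fourier analysis, the only result we quote is P\'olya's criterion.

Several ingredients are borrowed. The estimator, the conditioning event and the Taylor expansion are those of BMP, and a similar linearisation appears in Van Es et al.\ (2007). Bounding a variance through $\|\phi_X\|_{L^1}$ and perturbing a density at high frequencies are familiar in deconvolution; see Butucea and Comte (2009) and Butucea and Tsybakov (2004). BMP use both devices. Modulating a density with compactly supported characteristic function is a classical source of counterexamples (Feller, 1971, Chapter~XV), and BMP use it to show non-identifiability for constant $N$. Here it produces the lower bound. Our two-point inequality is an elementary form of the argument of Brown and Low (1996).

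\medskip
\textit{Structure.} Section~\ref{sec:main} states the results and compares them with those of BMP. Section~\ref{sec:disc} comments on their scope, and Section~\ref{sec:proofs} contains the proofs. Appendix~\ref{app} treats symmetric laws with zero-free characteristic functions; the three theorems do not depend on it.

\section{Main results}\label{sec:main}

Write $\phi_p(u)=\int e^{\ii ux}p(x)\,dx$ for $p\in L^1(\R)$. A density with integrable $\phi_p$ is identified with its continuous version. Fix a cutoff $U_n>0$, and let $\H$ be the branch of the inverse of $\PN$ that recovers $\phi_\xi$ from \eqref{eq:model}. In BMP it is written as $\exp(-\mathcal L_N^{-1})$, where $\mathcal L_N$ is the Laplace transform of $N$. We use only that $\H$ is nonrandom, is analytic on an open set $D\subset\mathbb C$, and satisfies the identity on which their estimator is built:
\[
\H(\phi_X(u))=\phi_\xi(u),\qquad |u|\le U_n .
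\]
That estimator is
\begin{equation}\label{eq:est}
\widehat p_\xi(x)=\frac1{2\pi}\int_{-U_n}^{U_n}e^{-\ii ux}\,\H\bigl(\widehat\phi_X(u)\bigr)\,du,
\qquad
\widehat\phi_X(u)=\frac1n\sum_{j=1}^ne^{\ii uX_j}.
\end{equation}

\subsection{Nonasymptotic bounds}

For $\varkappa>0$, let $\A_n$ be the following event: for every $|u|\le U_n$, the segment from $\phi_X(u)$ to $\widehat\phi_X(u)$ lies in $D$, and $|\H'|\le\varkappa$ and $|\H''|\le\varkappa$ on this segment. Put $q_n=\P(\A_n)$ and
\[
\mathrm{MSE}_n=\sup_{x\in\R}\E\bigl[\,|\widehat p_\xi(x)-p_\xi(x)|^2\bigm|\A_n\bigr].
\]

\begin{theorem}\label{thm:upper}
If $C_\phi:=\|\phi_\xi\|_{L^1}<\infty$ and $q_n>0$, then
\begin{equation}\label{eq:upper}
\mathrm{MSE}_n\le\Bigl(\int_{|u|>U_n}|\phi_\xi(u)|\,du\Bigr)^2
+\varkappa^2C_\phi\frac{U_n}{nq_n}+\varkappa^2\frac{U_n^2}{n^2q_n}.
\end{equation}
\end{theorem}

This implies Theorem~2.1 of BMP, which also assumes $\E[N^2]<\infty$. Their bound has an extra factor $\E[N]\ge1$ in the second term of \eqref{eq:upper}, an extra factor $1/q_n\ge1$ in the third, and two further nonnegative terms.

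\subsection{Examples}

\begin{example}\label{ex:disc}
Suppose that
\begin{equation}\label{eq:disc}
D\supset\{|z|\le1\}\quad\text{and}\quad \H(\PN(z))=z\ \text{ for }|z|\le1 .
\end{equation}
Let $\varkappa$ bound $|\H'|$ and $|\H''|$ on the closed unit disc. Then $q_n=1$ for every law of $\xi$. By the identity theorem, it is enough to check the equality in \eqref{eq:disc} near $0$. Hence \eqref{eq:disc} holds in the following cases, all taken from BMP:
\begin{itemize}
\item $N$ is geometric with parameter $p>1/2$, and $\H(z)=z/(p+(1-p)z)$;
\item $N$ is Poisson with parameter $\lambda<\log2$, conditioned to be positive, and $\H(z)=\lambda^{-1}\log(1+(e^\lambda-1)z)$;
\item $N\in\{1,2\}$ with $\mathtt p_1^2>4\mathtt p_2>0$, and $\H(z)=\bigl(\sqrt{\mathtt p_1^2+4\mathtt p_2z}-\mathtt p_1\bigr)/(2\mathtt p_2)$.
\end{itemize}
\end{example}

\begin{example}\label{ex:nonid}
An unconditional bound needs some invertibility assumption, even when $\xi$ is symmetric and $\mathtt p_1>0$. Let $\PN(z)=(z+4z^2)/5$ and consider the two densities
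\[
\frac{1-\cos x}{\pi x^2}\Bigl(1-\frac14\cos x-s\cos2x-\frac14\cos3x\Bigr),\qquad s\in\{0,1/2\}.
\]
Their characteristic functions are even and vanish outside $[-4,4]$. They interpolate linearly the values $1,-1/8,-s/2,-1/8,0$ at $u=0,1,2,3,4$. So they add up to $-1/4$ for $1\le|u|\le3$ and coincide elsewhere. Since $\PN(z)=\PN(-1/4-z)$, both densities give the same law of $X$.
\end{example}

\subsection{Minimax rates of convergence}

For $\beta,\gamma,c>0$, the classes of probability densities studied by BMP are
\begin{align*}
\mathcal C(\beta,M)&=\bigl\{p:\ |\phi_p(u)|\le M(1+|u|)^{-1-\beta}\text{ for all }u\in\R\bigr\},\\
\mathcal E(\gamma,M)&=\bigl\{p:\ |\phi_p(u)|\le Me^{-c|u|^\gamma}\text{ for all }u\in\R\bigr\}.
\end{align*}
We take $M\ge1$, since otherwise both are empty. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\beta$, or only on $\gamma$ and $c$.

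\begin{theorem}\label{thm:rates}
Let $q_n>0$ and put $K_n=M^2+\varkappa^2M/q_n$.

(i) If $p_\xi\in\mathcal C(\beta,M)$, then
\[
\mathrm{MSE}_n\le\frac{4M^2}{\beta^2}U_n^{-2\beta}+\frac{2\varkappa^2M}{\beta}\frac{U_n}{nq_n}+\varkappa^2\frac{U_n^2}{n^2q_n}.
\]
For $U_n=n^{1/(1+2\beta)}$ this gives $\mathrm{MSE}_n\lesssim K_n\,n^{-2\beta/(1+2\beta)}$.

(ii) If $p_\xi\in\mathcal E(\gamma,M)$ and $U_n\ge1$, then
\[
\mathrm{MSE}_n\lesssim M^2U_n^{2(1-\gamma)}e^{-2cU_n^\gamma}+\varkappa^2M\frac{U_n}{nq_n}+\varkappa^2\frac{U_n^2}{n^2q_n}.
\]
For large $n$ this gives
\[
\mathrm{MSE}_n\lesssim\frac{K_n}{n}\times
\begin{cases}
(\log n)^{\max(1,2(1-\gamma))/\gamma}&\text{if }U_n=((\log n)/(2c))^{1/\gamma},\\
(\log n)^{1/\gamma}&\text{if }U_n=((\log n)/c)^{1/\gamma}.
\end{cases}
\]
\end{theorem}

Theorem~2.3 of BMP assumes $1-q_n\lesssim U_n^{-2}$ with $U_n\to\infty$. Then $q_n\to1$, and their bounds follow. Their restriction $\beta>1/2$ is not needed, and the last cutoff improves their rate when $\gamma<1/2$.

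For a class $\mathcal F$ of densities, define the minimax risk
\[
\mathcal R_n(\mathcal F)=\inf_{\widetilde p}\ \sup_{p_\xi\in\mathcal F}\ \sup_{x\in\R}\E\,|\widetilde p(x)-p_\xi(x)|^2,
\]
where $\widetilde p$ ranges over all estimators based on $X_1,\dots,X_n$. Let $\mathrm{Sym}$ be the set of even densities.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every law of $N$ on $\{1,2,\dots\}$, every $M\ge1$ and every $n\ge1$,
\[
\mathcal R_n\bigl(\mathcal C(\beta,M)\cap\mathrm{Sym}\bigr)\gtrsim n^{-2\beta/(1+2\beta)},
\qquad
\mathcal R_n\bigl(\mathcal E(\gamma,M)\cap\mathrm{Sym}\bigr)\gtrsim\frac{(1+\log n)^{1/\gamma}}{n}.
\]
\end{theorem}

This contains Theorem~2.4 of BMP, which assumes $\mathtt p_1>0$ and has $1/n$ as the second bound. Combining Theorems~\ref{thm:rates} and~\ref{thm:lower} with Example~\ref{ex:disc}, we obtain the exact rates.

\begin{corollary}\label{cor}
Under \eqref{eq:disc}, the minimax risk is of order $n^{-2\beta/(1+2\beta)}$ on $\mathcal C(\beta,M)$ and of order $(\log n)^{1/\gamma}/n$ on $\mathcal E(\gamma,M)$. The same holds on the symmetric subclasses, and the estimator \eqref{eq:est} attains these rates.
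\end{corollary}

\section{Discussion}\label{sec:disc}

Another natural route to a lower bound is to reveal all the summands to the statistician. This bounds the Kullback--Leibler divergence between two laws of $X$ by $\E[N]$ times the divergence between the laws of $\xi$; see Gugushvili et al.\ (2019, Lemma~5) for inequalities of this type with Poisson counts. That route requires $\E[N]<\infty$, and the proof in BMP uses $\E[N^2]<\infty$. The statement of their lower bound contains neither condition, and \eqref{eq:additive} proves it in that generality.

BMP also assert optimality for symmetric $\xi$ when $\mathtt p_1>0$ and $\E[N^2]<\infty$. By Example~\ref{ex:nonid}, this has to be read together with the assumption, made in their introduction, that $\phi_\xi$ has no real zeros. Appendix~\ref{app} shows that the rates of Corollary~\ref{cor} are exact in that setting too. We do not revisit their supplementary results on adaptive cutoffs and on deterministic $N$.

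\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

Fix $x$. Write $U=U_n$, $\Delta=\widehat\phi_X-\phi_X$ and $m(u)=e^{-\ii ux}\H'(\phi_X(u))$. The function $m$ is nonrandom, and $|m|\le\varkappa$ on $[-U,U]$ because $\A_n$ is nonempty. On $\A_n$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\bigl|\H(\widehat\phi_X)-\phi_\xi-\H'(\phi_X)\Delta\bigr|\le\frac\varkappa2|\Delta|^2\quad\text{on }[-U,U].
\end{equation}
By Fourier inversion, $2\pi|\widehat p_\xi(x)-p_\xi(x)|\le B+|S|+Q$ on $\A_n$, where
\[
B=\int_{|u|>U}|\phi_\xi|\,du,\qquad S=\int_{-U}^Um\Delta\,du,\qquad Q=\frac\varkappa2\int_{-U}^U|\Delta|^2\,du .
\]
The variables $S$ and $Q$ are defined on the whole sample space, and $\E[Y\mid\A_n]\le\E[Y]/q_n$ for $Y\ge0$. Therefore
\begin{equation}\label{eq:split}
\E\bigl[\,|\widehat p_\xi(x)-p_\xi(x)|^2\bigm|\A_n\bigr]\le\frac3{4\pi^2}\Bigl(B^2+\frac{\E|S|^2+\E Q^2}{q_n}\Bigr).
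\end{equation}

The variable $S$ is the centred mean of $n$ independent copies of $\int_{-U}^Um(u)e^{\ii uX}du$. Since $|\phi_X|\le|\phi_\xi|$ by \eqref{eq:model},
\[
\E|S|^2\le\frac1n\int_{-U}^U\!\int_{-U}^Um(u)\overline{m(v)}\,\phi_X(u-v)\,du\,dv\le\frac{2\varkappa^2C_\phi U}{n}.
\]
Next, $n\Delta(u)$ is a sum of $n$ independent centred variables $\eta_j$ with $|\eta_j|\le2$ and $\E|\eta_j|^2\le1$. In the expansion of its fourth absolute moment, only terms with four equal indices or two pairs of equal indices survive. Hence $\E|n\Delta(u)|^4\le4n+3n(n-1)\le4n^2$, and the Cauchy--Schwarz inequality gives
\[
\E Q^2\le\frac{\varkappa^2U}2\int_{-U}^U\E|\Delta(u)|^4\,du\le\frac{4\varkappa^2U^2}{n^2}.
\]
Inserting both bounds into \eqref{eq:split} proves \eqref{eq:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:rates}}

In case (i), $B\le2MU_n^{-\beta}/\beta$ and $C_\phi\le2M/\beta$. In case (ii), $C_\phi\le2M\Gamma(1+1/\gamma)c^{-1/\gamma}$ and $B\lesssim MU_n^{1-\gamma}e^{-cU_n^\gamma}$, because l'H\^opital's rule gives
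\[
\int_U^\infty e^{-cu^\gamma}du\sim(c\gamma)^{-1}U^{1-\gamma}e^{-cU^\gamma},\qquad U\to\infty .
\]
Insert these bounds into \eqref{eq:upper}. The rates follow on substituting the stated cutoffs, since $U_n^2/n^2\le MU_n/n$ whenever $U_n\le n$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

Write $\E_p$ for the expectation when $\xi$ has density $p$. The law of $N$ enters only through the following lemma.

\begin{lemma}\label{lem}
Let $f$ be a continuous probability density, let $h\colon\R\to[-1,1]$ be continuous, and put $g=fh$. Suppose that $\phi_f\phi_g\equiv0$ and $\int fh^2\le1/n$. Then $f+g$ is a probability density, and every statistic $\theta=\theta(X_1,\dots,X_n)$ satisfies
\[
\rho:=\max_{p\in\{f,\,f+g\}}\E_p|\theta-p(0)|^2\ge\frac{g(0)^2}8 .
\]
\end{lemma}

\begin{proof}
We have $f+g\ge0$, and $\int g=\phi_g(0)=0$ because $\phi_f(0)=1$. So $f+g$ is a density. Put $W=h(\xi_1)\cdots h(\xi_N)$. Conditioning on $N$ gives $\E_f[We^{\ii uX}]=\PN(\phi_g(u))$, and in particular $\E_fW=0$. At each $u$, one of $\phi_f(u)$ and $\phi_g(u)$ vanishes, and $\PN(0)=0$. Hence \eqref{eq:additive} holds, that is,
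\[
\E_{f+g}\bigl[e^{\ii uX}\bigr]=\E_f\bigl[(1+W)e^{\ii uX}\bigr],\qquad u\in\R .
\]
A finite signed measure is determined by its Fourier transform. The likelihood ratio of one observation is therefore $1+\E_f[W\mid X]$. Since $|W|\le|h(\xi_1)|$, Jensen's inequality bounds its second moment under $f$ by $1+\E_fW^2\le1+1/n$. So the likelihood ratio $L$ of the whole sample satisfies $\E_fL^2\le e$. By the triangle and Cauchy--Schwarz inequalities,
\[
|g(0)|\le\E_{f+g}|\theta-f(0)-g(0)|+\E_f\bigl[L\,|\theta-f(0)|\bigr]\le(1+\sqrt e)\sqrt\rho .
\]
Finally, $(1+\sqrt e)^2<8$.
\end{proof}

The risk $\mathcal R_n$ is nondecreasing in $M$ and nonincreasing in $n$, so we may take $M=1$ and $n$ large. The class is then $\{p:|\phi_p|\le w\}$, where we set
\[
\begin{array}{llll}
w(u)=(1+|u|)^{-1-\beta}, & a=1/(1+\beta), & \alpha=1 & \text{for }\mathcal C(\beta,1),\\[3pt]
w(u)=e^{-c|u|^\gamma}, & a=c^{-1/\gamma}, & \alpha=\min(\gamma,1) & \text{for }\mathcal E(\gamma,1).
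\end{array}
\]

\textit{The density.} P\'olya's criterion (P\'olya, 1949) states that a continuous even real function which equals $1$ at $0$, is convex on $(0,\infty)$ and tends to $0$ at infinity is a characteristic function. Hence there is a continuous even density $f$ with
\[
\phi_f(u)=\bigl(1-|u/a|^\alpha\bigr)_+ .
\]
Fourier inversion gives $f\le f(0)$ and $b:=\pi f(0)=\frac12\int\phi_f\in(0,a)$. Moreover,
\begin{equation}\label{eq:env}
\phi_f(u)<w(u),\qquad u\ne0,
\end{equation}
because $1-(1+\beta)t<(1+t)^{-1-\beta}$ and $1-t^\alpha\le1-t^\gamma<e^{-t^\gamma}$ for $0<t\le1$ in the two cases respectively.

\textit{The perturbation.} Let $T$ satisfy
\begin{equation}\label{eq:T}
2a\le T\le bn,\qquad \frac b{nT}\le w(3T)^2,
\end{equation}
and put
\[
\delta=\sqrt{\frac T{bn}},\qquad h(x)=\frac\delta{2T}\int_{T\le|v|\le2T}e^{\ii vx}\,dv,\qquad g=fh .
\]
The function $h$ is real, even and continuous, with $|h|\le h(0)=\delta\le1$. By Plancherel's identity,
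\[
\int fh^2\le f(0)\int h^2=f(0)\,\frac{\pi\delta^2}T=\frac1n .
\]
By Fubini's theorem and \eqref{eq:T},
\[
0\le\phi_g(u)=\frac\delta{2T}\int_{T\le|v|\le2T}\phi_f(u+v)\,dv\le\frac{\delta b}T=\sqrt{\frac b{nT}}\le w(3T).
\]
Since $T\ge2a$, the last integral vanishes unless $a<|u|<3T$. It follows that $\phi_f\phi_g\equiv0$ and, as $w$ decreases in $|u|$, that $0\le\phi_f+\phi_g\le w$. So Lemma~\ref{lem} applies, and $f$ and $f+g$ are even densities in the class. The minimax risk is therefore at least
\[
\frac{\delta^2f(0)^2}8=\frac b{8\pi^2}\cdot\frac Tn .
\]

\textit{The choice of $T$.} For the two classes take, respectively,
\[
T=\frac1{16}\,n^{1/(1+2\beta)}\qquad\text{and}\qquad T=\frac13\Bigl(\frac{\log n}{2c}\Bigr)^{1/\gamma}.
\]
In both cases $\max(1,2a)\le T\le bn$ for large $n$. In the first case $b<1$ and
\[
w(3T)^{-2}\le(4T)^{2+2\beta}\le(16T)^{1+2\beta}\,T=nT .
\]
In the second case $w(3T)^2=1/n$ and $b\le T$. Thus \eqref{eq:T} holds, and $T/n$ has the order claimed.\qed

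\appendix
\section{Symmetric laws with zero-free characteristic functions}\label{app}

A density $p$ is even with zero-free $\phi_p$ exactly when $\phi_p>0$ on $\R$. The two propositions below show that, if $\mathtt p_1>0$ and $\E[N^2]<\infty$, the rates of Corollary~\ref{cor} are exact on the subclasses of such densities. The first follows the idea of Lemma~2.2(i) of BMP. We extend $\H$ linearly because $\operatorname{Re}\widehat\phi_X$ can be negative.

\begin{proposition}
Let $\mathtt p_1>0$, $\E[N^2]<\infty$ and $\phi_\xi\ge0$. Let $\H$ be the inverse of $\PN$ on $[0,1]$, put $\H(z)=z/\mathtt p_1$ for $z<0$, and replace $\widehat\phi_X$ by its real part in \eqref{eq:est}. Then Theorems~\ref{thm:upper} and~\ref{thm:rates} hold without conditioning, with $q_n=1$ and $\varkappa=\E[N^2]/\mathtt p_1^3$.
\end{proposition}

\begin{proof}
On $[0,1]$ we have $\PN'\ge\mathtt p_1=\PN'(0)$ and $0\le\PN''\le\E[N^2]$, while $\H'=1/\PN'(\H)$ and $\H''=-\PN''(\H)/\PN'(\H)^3$. So $\H'$ is bounded by $\varkappa$ and is $\varkappa$-Lipschitz on $[-1,1]$. Hence \eqref{eq:taylor} holds on the whole sample space, with $\widehat\phi_X$ and $\Delta$ replaced by their real parts. This replacement does not increase $Q$. Since $\operatorname{Re}\Delta(u)=(\Delta(u)+\Delta(-u))/2$, it changes the weight in $S$ to $(m(u)+m(-u))/2$, which is still bounded by $\varkappa$. The rest of both proofs is unchanged.
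\end{proof}

\begin{proposition}
Theorem~\ref{thm:lower} remains true with $\mathrm{Sym}$ replaced by $\{p:\phi_p>0\}$.
\end{proposition}

\begin{proof}
Use the notation of Section~\ref{sec:pflower}. For $j\ge1$ put $v_j=(j+\frac12)a$ and $r_j(x)=f(x)(1+\varepsilon_j\cos v_jx)$, where $0<\varepsilon_j\le1$. The difference $\phi_{r_j}-\phi_f$ is at most $\varepsilon_j$. It is positive where $\bigl||u|-v_j\bigr|<a$ and zero elsewhere. Its support is thus compact and avoids $0$. By \eqref{eq:env}, for small $\varepsilon_j$ the function $r_j$ is a density with $\phi_f\le\phi_{r_j}\le w$. Then $r=\sum_{j\ge1}2^{-j}r_j$ is a density with $0<\phi_r\le w$ on $\R$.

For $p\in\{f,f+g\}$ and $0<\varepsilon<1$, the density $p_\varepsilon=(1-\varepsilon)p+\varepsilon r$ belongs to the smaller class. The laws of $X$ under $p_\varepsilon$ and $p$ differ by at most $1-\PN(1-\varepsilon)$ in total variation, and this tends to $0$ with $\varepsilon$. We may assume that the estimator of $p_\xi(0)$ takes values in $[0,\|w\|_{L^1}]$, since projection onto this interval does not increase its error on $\{p:|\phi_p|\le w\}$. For fixed $n$, its risk at $p_\varepsilon$ then converges to its risk at $p$ as $\varepsilon\to0$. The bound of Lemma~\ref{lem} therefore carries over.
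\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Belomestny, D., Morozova, E. and Panov, V. (2024). Decompounding under general mixing distributions. arXiv:2405.05419. Numbering refers to the revised version, which includes adaptive estimation.
\item B{\o}gsted, M. and Pitts, S.~M. (2010). Decompounding random sums: a nonparametric approach. \textit{Ann. Inst. Statist. Math.} \textbf{62}, 855--872.
\item Brown, L.~D. and Low, M.~G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Ann. Statist.} \textbf{24}, 2524--2535.
\item Buchmann, B. and Gr\"ubel, R. (2003). Decompounding: an estimation problem for Poisson random sums. \textit{Ann. Statist.} \textbf{31}, 1054--1074.
\item Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \textit{Bernoulli} \textbf{15}, 69--98.
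\item Butucea, C. and Tsybakov, A.~B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.
\item Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.
\item Gugushvili, S., Mariucci, E. and van der Meulen, F. (2019). Decompounding discrete distributions: a non-parametric Bayesian approach. arXiv:1903.11142.
\item Kennerland, E. (2026). Decompounding on compact symmetric spaces. arXiv:2604.15980.
\item Nguyen, H.~D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.
\item P\'olya, G. (1949). Remarks on characteristic functions. In \textit{Proc. Berkeley Symp. Math. Statist. Probab.}, 115--123. Univ. California Press.
\item Van Es, B., Gugushvili, S. and Spreij, P. (2007). A kernel type nonparametric density estimator for decompounding. \textit{Bernoulli} \textbf{13}, 672--694.
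\end{list}

\end{document}
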